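# THE LIMITS OF POLYNOMIAL-TIME NONSINGULARITY TESTS FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for a quasi-variational inequality converges superlinearly if the feasible set moves slowly enough. We study how far the known speed limits can be raised by polynomial-time tests. For affine problems with a positive definite matrix $A$ and independent, normalized constraints, the exact limit lies between the first antieigenvalue of $A$ and 1. We prove that it is NP-hard to tell the two ends of this interval apart, up to any $\varepsilon>0$. For variable right-hand sides this holds with any prescribed nonscalar $A$, extended by a scalar block. For moving cones it holds if, in addition, $A$ has real eigenvalues. For obstacle constraints and orthogonal $A$, deciding nonsingularity is already co-NP-hard when the condition of Facchinei, Kanzow, Karl and Sagratella holds with equality.

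**Key Words:** Quasi-variational inequality; Semismooth method; P-matrix; Antieigenvalue; Hardness of approximation.

## 1 Introduction

A *quasi-variational inequality* (QVI) asks for a point $x^*\in K(x^*)$ such that
$$F(x^*)^T(y-x^*)\ge 0\qquad\forall y\in K(x^*).$$
We deal with two classes of feasible sets, the *moving set* and the *variable right-hand side*:
$$\text{(MS)}\quad K(x)=c(x)+\{y\mid Ey\le b\},\qquad\qquad \text{(RHS)}\quad K(x)=\{y\mid Ey\le b+c(x)\}.$$

Facchinei, Kanzow, Karl and Sagratella [6] apply the semismooth Newton method to the KKT system of a QVI. Superlinear convergence follows once all generalized Jacobians at the KKT point are nonsingular. Suppose that $A=JF(x^*)$ is positive definite and that the constraints are active and linearly independent, and put $C=Jc(x^*)$. Theorem 3.3 and Corollary 3.5 of [6] guarantee nonsingularity for (MS) and (RHS) under the respective conditions
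$$\|C\|<\frac{\mu^s_m(A^{-1})}{\|A^{-1}\|},\qquad\qquad \|C\|<\frac{\mu^s_m(EA^{-1}E^T)}{\|A^{-1}\|\,\|E\|}.\tag{1}$$

Similar conditions govern uniqueness. Let $\kappa$ be the ratio of the Lipschitz constant of $F$ to its modulus of strong monotonicity. Nesterov and Scrimali [16] allow a moving set any Lipschitz constant below $1/\kappa$. Wachsmuth [18] allows $2\sqrt\kappa/(1+\kappa)$ for gradient maps and shows that both constants are sharp. Sharpness here refers to a worst possible set. It leaves open whether a test that inspects the given constraints can do much better.

An efficient exact test is unlikely, since recognizing P-matrices is co-NP-complete [4]. Khachiyan [13] and Tunçel [17] showed that certain condition numbers, defined as extrema over submatrices, are hard to approximate. More recently, Li, Liu and You [15] proved that computing the Lipschitz constant of a multi-parametric quadratic program is APX-hard. These results do not locate the value of $\|C\|$ at which the difficulty begins.

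Our aim is to locate this value. Let $r$ be the largest number such that $\|C\|<r$ guarantees nonsingularity for the given $A$ and $E$, and let
$$\nu(A):=\min_{x\ne0}\frac{x^TAx}{\|x\|\,\|Ax\|}$$
be the first antieigenvalue of $A$. If the smallest singular value of $E$ is scaled to 1, an elementary argument gives $\nu(A)\le r\le1$ for both classes. Our main results are the following.

* It is NP-hard to distinguish a singular problem with $\|C\|\le\nu(A)+\varepsilon$ from a problem with $r\ge1-\varepsilon$. The matrix $A$ is any prescribed nonscalar positive definite matrix, extended by a scalar block. For (MS) we also require real eigenvalues. See Theorems 3.1 and 3.3.
* Those reductions use badly conditioned matrices $E$. For $E=\mathrm{Id}$ and orthogonal $A$, it is NP-hard to distinguish a singular problem with *equality* in (1) from a problem with $r\ge0.313$. The common value in (1) can be arbitrarily small. See Theorem 4.1.
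* For $E=\mathrm{Id}$, the constant $0.313$ cannot be replaced by one above $1/\sqrt2$ unless P = NP. See Proposition 4.4.

Section 2 computes $r$. Section 3 treats general polyhedra, Section 4 treats obstacle constraints, and Section 5 contains some final remarks.

*Notation:* Norms are Euclidean or spectral unless indicated otherwise. Positive definite matrices need not be symmetric, and $\mu^s_m(A)$ is the least eigenvalue of $\frac12(A+A^T)$. We write $E_I$ for the rows of $E$ indexed by $I$, and $A_{IJ}$ for a submatrix. If $E$ has full row rank, $\sigma(E)$ is its smallest singular value. The orthogonal projector onto a subspace $N$ is $P_N$. A P-matrix is a matrix whose principal minors are all positive. It is *NP-hard to distinguish* two cases if a polynomial-time map sends the yes-instances of an NP-complete problem to the first case and the no-instances to the second. All input data are rational.

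## 2 The Radius of Nonsingularity

For the classes above, the generalized Jacobian depends on $F$ and $c$ only through $A$ and $C$. We therefore take $F(x)=Ax+a$ and $c(x)=Cx$. Throughout, $A\in\mathbb R^{n\times n}$ is positive definite and $E\in\mathbb R^{m\times n}$ has full row rank. Put $B=E-EC$ for (MS) and $B=E-C$ for (RHS). The equation used in [6] is
$$H(x,\lambda,w):=\begin{pmatrix}Ax+a+E^T\lambda\\ Bx-b+w\\ \Phi(\lambda,w)\end{pmatrix}=0,\qquad \Phi_i(\lambda,w)=\sqrt{\lambda_i^2+w_i^2}-\lambda_i-w_i .$$
We call $(A,E,C)$ *regular* if $M:=BA^{-1}E^T$ is a P-matrix, and *singular* otherwise. The following essentially standard lemma justifies these names.

**Lemma 2.1** *The following statements are equivalent:*

*(a) The triple $(A,E,C)$ is regular.*

*(b) For all $a,b$, all elements of $\partial H$ at every KKT point are nonsingular.*

*(c) For $a=0$ and $b=0$, all elements of $\partial H(0)$ are nonsingular.*

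*(d) For all $a,b$, the QVI has exactly one solution.*

**Proof.** Theorem 3.2 of [6] states that (b) holds at a KKT point if $A$ is nonsingular and the principal submatrix of $M$ on the active constraints is a P-matrix. Hence (a) implies (b), which implies (c).

Assume (c). Given $I$, let $V_I$ be the Jacobian of $H$ at points with $\lambda_i>0=w_i$ for $i\in I$ and $w_i>0=\lambda_i$ for $i\notin I$. Then $V_I\in\partial H(0)$. Block elimination gives $\det V_I=\pm\det A\,\det M_{II}$, where the sign does not depend on $I$ and the empty minor is 1. Since $\partial H(0)$ is convex, all these determinants have the same sign. This proves (a).

Finally, the substitution $x=-A^{-1}(a+E^T\lambda)$ is injective in $\lambda$. It turns the QVI into the linear complementarity problem with matrix $M$ and vector $b+BA^{-1}a$. This problem is uniquely solvable for every vector if and only if $M$ is a P-matrix [3, Theorem 3.3.7]. □

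For a nonempty index set $I$, put
$$X_I:=A^{-1}E_I^T(E_IA^{-1}E_I^T)^{-1},$$
and define
$$r_{\rm ms}(A,E):=\min_I\|X_IE_I\|^{-1},\qquad r_{\rm rhs}(A,E):=\min_I\|X_I\|^{-1}.$$

**Theorem 2.2** *Let $r$ denote $r_{\rm ms}$ or $r_{\rm rhs}$, according to the class. Then $(A,E,C)$ is regular whenever $\|C\|<r$, and it is singular for some $C$ with $\|C\|=r$. Moreover,*
$$\nu(A)\le r_{\rm ms}\le1,\qquad \nu(A)\,\sigma(E)\le r_{\rm rhs}\le\sigma(E).\tag{2}$$

**Proof.** We have
$$\frac{\det M_{II}}{\det(E_IA^{-1}E_I^T)}=\begin{cases}\det(\mathrm{Id}-CX_IE_I)&\text{for (MS)},\\ \det(\mathrm{Id}-C_IX_I)&\text{for (RHS)},\end{cases}\tag{3}$$
and the denominator is positive. Hence $\|C\|<r$ implies regularity.

Conversely, take a minimizing $I$. Let $Y$ be $X_IE_I$ or $X_I$, and let $v$ be a unit vector with $\|Yv\|=\|Y\|$. The matrix $v(Yv)^T/\|Y\|^2$ has norm $r$. Using it as $C$, or as $C_I$ with all other rows zero, makes (3) vanish.

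Now let $x=X_I\beta$. Then $E_Ix=\beta$ and $Ax=E_I^T\mu$ for some $\mu$, so that
$$\nu(A)\|x\|\,\|Ax\|\le x^TAx=\mu^T\beta.$$
The right-hand side is at most $\|Ax\|\,\|\beta\|/\sigma(E_I)$. If $\beta=E_Iy$, it is also at most $\|Ax\|\,\|y\|$. Therefore
$$\|X_I\|\le\frac1{\nu(A)\sigma(E_I)},\qquad \|X_IE_I\|\le\frac1{\nu(A)}.\tag{4}$$
This gives the lower bounds in (2). The upper bounds hold because $X_IE_I$ is a nonzero projector and $E_IX_I=\mathrm{Id}$. □

For symmetric $A$ with condition number $\kappa$, the Kantorovich inequality gives $\nu(A)=2\sqrt\kappa/(1+\kappa)$. So (4) is a linear version of the estimates in [18]. In general $\nu(A)=\nu(A^{-1})$ is at least the first bound in (1).

We shall use Gustafson's min-max formula [10, Chapter 3],
$$\sqrt{1-\nu(A)^2}=\min_{t>0}\|\mathrm{Id}-tA\|.\tag{5}$$
It shows that $\nu(A)$ can be approximated to any accuracy in polynomial time, and that $\nu(A^T)=\nu(A)$.

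An *extension* of a positive definite matrix $A_0$ is a block diagonal matrix $A_0\oplus\alpha\,\mathrm{Id}$, where $\alpha=u^TA_0u$ for some unit vector $u$. Since $|1-t\alpha|\le\|\mathrm{Id}-tA_0\|$, formula (5) shows that all extensions of $A_0$ have antieigenvalue $\nu(A_0)$.

## 3 General Polyhedra

In this section we fix a rational positive definite matrix $A_0$ of order $n_0$ that is not a multiple of the identity. We put $\nu:=\nu(A_0)<1$ and fix $0<\varepsilon<(1-\nu)/2$. The letter $\delta$ denotes a sufficiently small positive rational that depends only on $A_0$ and $\varepsilon$.

Both reductions start from EXACT COVER BY 3-SETS [8]. Let $S_1,\dots,S_k$ be distinct triples in $\{1,\dots,3(d-1)\}$. We may assume that $k\ge d\ge n_0$. Put
$$t_i:=\sum_{j\in S_i}(k+1)^j\quad(1\le i\le k),\qquad t_0:=-\sum_{j=1}^{3(d-1)}(k+1)^j .$$
These integers are distinct. Call a nonempty set $I\subseteq\{0,\dots,k\}$ a *zero set* if $\sum_{i\in I}t_i=0$. No carries occur in base $k+1$, so the zero sets consist of the index 0 together with an exact cover. In particular, they have exactly $d$ elements.

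Following Khachiyan [13], we detect zero sets by the identity
$$\det\big(1,t_i,\dots,t_i^{d-2},t_i^{d}\big)_{i\in I}=\pm\Big(\sum_{i\in I}t_i\Big)\prod_{i<j,\ i,j\in I}(t_j-t_i),\qquad |I|=d.\tag{6}$$
All minors of the matrix $(t_i^j)_{0\le i,j\le k}$ are integers of modulus at most $\Delta:=(k+1)!\,|t_0|^{(k+1)^2}$. This number has polynomial length.

### 3.1 Moving Set Case

**Theorem 3.1** *Suppose that all eigenvalues of $A_0$ are real. Consider triples of class (MS) in which $A$ is an extension of $A_0$, $E$ is square and nonsingular, and $\|C\|\le\nu+\varepsilon$. It is NP-hard to distinguish the following cases:*

*(S) The triple $(A,E,C)$ is singular.*

*(R) $r_{\rm ms}(A,E)\ge1-\varepsilon$.*

The matrix $X_IE_I$ depends only on $A$ and on the row space $N$ of $E_I$. It is the projector onto $A^{-1}N$ along $N^\perp$, namely
$$\Pi(N)=A^{-1}\big(P_NA^{-1}P_N+\mathrm{Id}-P_N\big)^{-1}P_N .\tag{7}$$
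If $N$ is invariant under $A$, then $\Pi(N)=P_N$. The symmetric part of the matrix in parentheses is at least $\min\{1,\mu^s_m(A^{-1})\}\,\mathrm{Id}$. Hence $\Pi(N)$ is a Lipschitz function of $P_N$, with one constant for all extensions of $A_0$.

We first need a construction of fixed size. Put $\ell=n_0-1$ and $\alpha=(A_0)_{11}$, and let $\hat A=A_0\oplus\alpha\,\mathrm{Id}_{\ell-1}$, which acts on $\mathbb R^{2\ell}$. Name the coordinate vectors of this space $\xi_1,\zeta_1,\dots,\xi_\ell,\zeta_\ell$. A set $S$ of these vectors is *ordinary* if it omits some $\zeta_j$ or contains all $2\ell$ vectors. Let $U_S$ be the span of $S$, and let $U_\zeta$ be the span of $\zeta_1,\dots,\zeta_\ell$.

**Lemma 3.2** *There are a rational nonsingular matrix $T$ and rational vectors $v,y$ with $\|v\|\,\|y\|<\nu+\varepsilon$ such that, with $\Pi$ formed from $\hat A$,*
$$\|\Pi(TU_S)\|<\frac1{1-\varepsilon}\quad\text{for all ordinary }S,\qquad\qquad y^T\Pi(TU_\zeta)v>1.$$

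**Proof.** All requirements are open, so real $T,v,y$ suffice. Since $A_0$ has real eigenvalues, it has a complete flag of invariant subspaces. For a line $\mathbb Ru\subseteq\mathbb R^{n_0}$,
$$\|\Pi(\mathbb Ru)\|=\frac{\|u\|\,\|A_0^{-1}u\|}{u^TA_0^{-1}u},$$
and the maximum of this expression is $1/\nu$. Choose $u$ outside the hyperplane of the flag with $\|\Pi(\mathbb Ru)\|>1/(\nu+\varepsilon)$.

There is then a basis $f_1,\dots,f_{2\ell}$ such that $f_1,\dots,f_{\ell-1}$ span the scalar block, $f_{2\ell}=u$, and every $\operatorname{span}(f_1,\dots,f_s)$ is invariant under $\hat A$.

Consider the affine space of linear maps $T'$ with $T'(\zeta_1+\dots+\zeta_\ell)=f_{2\ell}$. For an ordinary $S$, take the determinant formed by the first $|S|$ coordinates, in the basis $(f_i)$, of the vectors in $T'S$. This is a nonzero polynomial on the affine space. Indeed, if $S$ omits some $\zeta_j$, the images of its vectors can be chosen freely. If $S$ is the full set, we can map all vectors but $\zeta_\ell$ to $f_1,\dots,f_{2\ell-1}$. Fix $T'$ such that none of these finitely many polynomials vanishes.

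Let $D_\tau f_i=\tau^if_i$ and $T_\tau=D_\tau T'$. For ordinary $S$, the space $T'U_S$ is a graph over $\operatorname{span}(f_1,\dots,f_{|S|})$. Hence $T_\tau U_S$ converges to this invariant subspace as $\tau\downarrow0$. On the other hand,
$$T_\tau U_\zeta=\mathbb Ru+T_\tau\operatorname{span}(\zeta_1,\dots,\zeta_{\ell-1})\ \longrightarrow\ \operatorname{span}(f_1,\dots,f_{\ell-1},u).$$
The projector (7) of this limit has norm greater than $1/(\nu+\varepsilon)$. Take $T=T_\tau$ with $\tau$ small, and take for $v,y$ suitably scaled singular vectors of $\Pi(TU_\zeta)$. □

**Proof of Theorem 3.1.** Put $\eta=\delta/((k+1)\Delta)$, and let $\pi$ be the transposition of $d-1$ and $d$. Define the nonsingular matrix
$$W:=\big(\eta^j\,t_i^{\pi(j)}\big)_{0\le i,j\le k}.$$
For a nonempty set $I$ of rows, put
$$J(I):=\begin{cases}\{0,\dots,d-2,d\}&\text{if $I$ is a zero set},\\ \{0,\dots,|I|-1\}&\text{otherwise}.\end{cases}$$

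Each minor $\det W_{IJ}$ equals $\eta^{\sum_{j\in J}j}$ times an integer of modulus at most $\Delta$. For $J=J(I)$, this integer is nonzero, by Vandermonde's formula or by (6). Every other nonzero minor with rows $I$ carries a strictly larger power of $\eta$. For a zero set, this is because the minor with columns $\{0,\dots,d-1\}$ vanishes, and $J(I)$ is the only set with the next smallest sum.

By Cramer's rule, the row space of $W_I$ is thus the graph of a matrix with entries of modulus at most $\eta\Delta$ over the coordinate subspace $\mathbb R^{J(I)}$. The orthogonal projectors onto these two spaces differ by at most $\delta$ in norm.

Now take the block diagonal sum $W'$ of $\ell$ copies of $W$. Identify the coordinate vectors $d-1$ and $d$ of the $j$th copy with $\xi_j$ and $\zeta_j$, and list these $2\ell$ coordinates first. The span of any set of rows of $W'$ is within $\delta$ of a space $U_S\oplus U'$, where $U'$ lies in the remaining coordinates. Define
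$$A:=\hat A\oplus\alpha\,\mathrm{Id},\qquad \tilde T:=T\oplus\mathrm{Id},\qquad E:=W'\tilde T^T,\qquad C:=vy^T\oplus0 .$$
These data have polynomial length.

Applying $\tilde T$ increases the distance between the projectors of two subspaces by at most the factor $\|\tilde T\|\,\|\tilde T^{-1}\|$. This factor does not depend on the instance. Together with (7), we get for every set $I$ of rows of $E$
$$\big\|X_IE_I-\Pi(TU_S)\oplus P_{U'}\big\|\le c_0\delta,\tag{8}$$
where $c_0$ depends only on $A_0$ and $\varepsilon$.

If there is no zero set, then $S$ contains $\zeta_j$ only together with $\xi_j$, so $S$ is ordinary. For small $\delta$, Lemma 3.2 and (8) give (R).

If there is a zero set, select it in each of the $\ell$ copies. Then $U_S=U_\zeta$. For small $\delta$, the determinant (3) equals $1-y^TX_IE_Iv<0$, where $v,y$ are extended by zeros. This gives (S). □

It is observed in [6] that the shape of the moving set does not enter the first condition in (1). The exact radius does depend on the shape. Theorem 3.1 shows that it can be near either end of its range, and that deciding which is NP-hard, even for diagonal $A$.

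### 3.2 Constraints with Variable Right-hand Side

For this class no assumption on the eigenvalues is needed.

**Theorem 3.3** *Consider triples of class (RHS) in which $A$ is an extension of $A_0$, $\sigma(E)=1$, and $\|C\|\le\nu+\varepsilon$. It is NP-hard to distinguish the following cases:*

*(S) The triple $(A,E,C)$ is singular.*

*(R) $r_{\rm rhs}(A,E)\ge1-\varepsilon$.*

**Proof.** Let $v$ be a unit vector attaining $\nu(A_0^T)=\nu$. Define a unit vector $u\perp v$ by
$$A_0^Tv=\|A_0^Tv\|\big(\nu v+\sqrt{1-\nu^2}\,u\big).$$
The distance of $u$ from the line $\mathbb RA_0^Tv$ is $\nu$. Rational orthogonal matrices are dense in the orthogonal group. After a small perturbation, we may therefore assume that $u,v$ are columns of such a matrix, and that there are rationals $s$ and $\rho>1$ with
$$y:=u+sA_0^Tv,\qquad \rho\|y\|\le\nu+\varepsilon .$$

Put $m=k+1$ and $\alpha=u^TA_0u$, and let $A=A_0\oplus\alpha\,\mathrm{Id}$ have order $d+m$. An orthogonal change of variables affects neither regularity nor the radius. We use rational orthonormal coordinates $x=(x',x'')\in\mathbb R^d\times\mathbb R^m$ with the following properties:

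* $v$ is the last coordinate vector of $\mathbb R^d$;
* $u$ is the coordinate vector $e_0$ of $\mathbb R^m$;
* the orthogonal complement of $u$ in $\mathbb R^{n_0}$ lies in $\mathbb R^d$.

Then $A=\alpha\,\mathrm{Id}+R$, where $\|R\|\le2\|A_0\|$ and the lower right $m\times m$ block of $R$ is zero.

Let $Y^0$ be the $m\times d$ matrix with rows $(1,t_i,\dots,t_i^{d-2},t_i^d)$, and put $\tau=\delta/(m\Delta)$. Multiply row 0 and the last column of $Y^0$ by $\tau$, and then multiply the whole matrix by $m\Delta/(\delta\tau^2)$. Call the result $Y$, and define
$$E:=(\,Y\ \ \mathrm{Id}\,),\qquad C:=\rho\,e_0y^T .$$
Since $EE^T=YY^T+\mathrm{Id}$ and $m>d$, we have $\sigma(E)=1$. By (4), $\|X_I\|\le1/\nu$ for all $I$.

*Suppose that there is no zero set.* By (6), every $d\times d$ submatrix of $Y^0$ is nonsingular, and its inverse has norm at most $m\Delta$. Hence every $d\times d$ submatrix of $Y$ has smallest singular value at least $1/\delta$. If $|I|\le d$, then (4) yields $\|X_I\|\le\delta/\nu$.

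Let $|I|>d$, and let $x=X_I\beta$ with $\|\beta\|=1$. From $Y_Ix'=\beta-x''_I$ we get $\|x'\|\le2\delta/\nu$. Moreover, $Ax=E_I^T\mu$ with $\|\mu\|=\|(Ax)''\|$. Consequently,
$$\alpha\|x\|^2-2\|R\|\,\|x'\|\,\|x\|\ \le\ x^TAx\ =\ \mu^T\beta\ \le\ \|(Ax)''\|\ \le\ \alpha\|x\|+\|R\|\,\|x'\| .$$
If $\|x\|\ge1$, division by $\alpha\|x\|$ gives $\|x\|\le1+12\|A_0\|\delta/(\alpha\nu)$. Thus (R) holds for small $\delta$.

*Suppose that $I$ is a zero set.* Then $0\in I$ and $Y^0_I$ is singular. Its cofactor at row 0 and the last column is a nonzero Vandermonde determinant. The row and column of the adjugate through this cofactor are null vectors with integer entries of modulus at most $\Delta$. After the scaling, we obtain vectors $g$, supported on $I$, and $p$ with
$$Y^Tg=0,\qquad Y_Ip=0,\qquad g_0=1,\qquad \|(0,g)-u\|\le\delta,\qquad\|(p,0)-v\|\le\delta .$$
Put $\tilde y=(0,g)+sA^T(p,0)$. We have $(0,g)=E_I^Tg_I$ and $X_I^TE_I^T=\mathrm{Id}$. Also, $X_I^TA^T$ vanishes on the kernel of $E_I$, which contains $(p,0)$. Hence $X_I^T\tilde y=g_I$, and so
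$$|y^TX_Ie_0-1|\le\|y-\tilde y\|/\nu\le\delta(1+|s|\,\|A_0\|)/\nu .$$
For small $\delta$, the determinant (3) equals $1-\rho\,y^TX_Ie_0<0$. This gives (S). □

The theorem also determines an approximation threshold for the problem studied in [15], when the conditioning of the Hessian is fixed.

**Corollary 3.4** *Fix a rational $\kappa>1$. Let $A$ be symmetric positive definite with condition number at most $\kappa$, and let $E$ have full row rank. The Lipschitz constant of the map*
$$\beta\mapsto\operatorname{argmin}\{y^TAy\mid Ey\le\beta\}$$
*is approximated by $1/\sigma(E)$ within the factor $(1+\kappa)/(2\sqrt\kappa)$. Approximating it within any smaller constant factor is NP-hard.*

**Proof.** The map is continuous and piecewise linear. Its pieces are $0$ and $\beta\mapsto X_I\beta_I$, and each occurs on a nonempty open set. Its Lipschitz constant is therefore $1/r_{\rm rhs}$. Apply (2), and apply Theorem 3.3 with $A_0=\operatorname{diag}(1,\kappa)$. In case (S) we have $r_{\rm rhs}\le\|C\|\le\nu+\varepsilon$. □

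## 4 Obstacle Constraints

We now take $E=\mathrm{Id}$, so that $K(x)=\{y\mid y\le b+Cx\}$. The two classes coincide, as do the two conditions in (1). We write $r(A)$ for the radius.

If $A$ is orthogonal, then $X_I$ is the product of an isometry and $(A_{II}^T)^{-1}$. Hence
$$r(A)=\min_I\sigma(A_{II}).\tag{9}$$
If, moreover, $A\neq\mathrm{Id}$ has its eigenvalues in $\{1,e^{i\theta},e^{-i\theta}\}$ with $0<\theta<\pi/2$, then $\nu(A)=\cos\theta$ and (1) reads $\|C\|<\cos\theta$. Define
$$\psi(\theta):=\frac\theta2+\arcsin\Big(\frac2\pi\sin\frac\theta2\Big)<\theta .$$

**Theorem 4.1** *Let $\theta\in(0,\pi/2)$ have rational sine and cosine, and let $0<\varepsilon<\cos\psi(\theta)-\cos\theta$. Consider orthogonal matrices $A\ne\mathrm{Id}$ with eigenvalues in $\{1,e^{\pm i\theta}\}$, and put $C=(\cos\theta)A$. It is NP-hard to distinguish the following cases:*

*(S) The triple $(A,\mathrm{Id},C)$ is singular, and hence $r(A)=\cos\theta$.*

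*(R) $r(A)\ge\cos\psi(\theta)-\varepsilon$.*

The number $\cos\theta$ can be arbitrarily small, whereas
$$\cos\psi(\theta)>\cos\psi(\pi/2)=\frac{\sqrt{\pi^2-2}-\sqrt2}{\pi\sqrt2}>0.313 .$$

The proof follows the pattern of Guruswami, Raghavendra, Saket and Wu [9] and of Briët, Regev and Saket [2]: a constraint system is encoded in a subspace, which is then embedded using random fourth roots of unity. The soundness analysis of [2] bounds a first moment, to which vectors concentrated on few blocks contribute little. A spectral statement such as (R) must control these vectors too. We achieve this in the next subsection, using the tensorization idea of Dinur and Steurer [5] and the smoothness idea of Khot [14].

### 4.1 A Subspace Problem

The letters $b,c,x$ in this subsection are unrelated to the QVI. Vectors in $\mathbb C^{V\times R}$ are written in blocks, $b=(b_v)_{v\in V}$ with $b_v\in\mathbb C^R$.

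**Lemma 4.2** *For every $\delta>0$ there is a finite set $R$ with the following property. Given a finite set $V$ and rational linear equations that define a nonzero subspace $\mathcal H\subseteq\mathbb C^{V\times R}$, it is NP-hard to distinguish these cases:*

*(i) Some $b\in\mathcal H$ has a coordinate vector in every block.*

*(ii) Every $b\in\mathcal H$ satisfies $\sum_v\|b_v\|_\infty^2\le\delta\sum_v\|b_v\|^2$.*

**Proof.** We use the PCP theorem in the form of [7, Proposition 2.1.2]. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas, with three distinct variables in each clause, from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

*Step 1: Construction.* The *labels* of a clause $c$ are its seven satisfying assignments, numbered $1,\dots,7$. A random *view* $x$ of $c$ is a blank symbol with probability $1/2$, and otherwise a uniformly chosen variable of $c$. The map $\pi_{cx}$ sends a label to the value of that variable. For the blank view it is constant. We let $\pi_{cx}$ act on vectors by summing over its fibers.

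Fix integers $\ell,p$. Let $V$ consist of all $\ell p$-tuples of clauses, and let $R=\{1,\dots,7\}^{\ell p}$. Split the positions into $p$ groups of size $\ell$. A *$j$-view* $x$ of $v\in V$ arises by replacing each clause in group $j$ independently by a view. The associated map $\pi_{vx}$ acts as above in group $j$ and as the identity elsewhere. Its fibers have at most $s:=7^\ell$ elements, and labels in one fiber agree outside group $j$.

Define $\mathcal H$ by the equations
$$\pi_{vx}b_v=\pi_{v'x}b_{v'}\qquad\text{whenever $x$ is a $j$-view of both $v$ and $v'$, for some }j .$$
This space is nonzero. Indeed, give each clause the uniform distribution on the four labels with an odd number of true literals, and take product distributions. A satisfying assignment clearly yields (i). From now on, assume that every assignment violates a fraction $\varepsilon_0$ of the clauses.

*Step 2: A contraction estimate.* For a family $f=(f_c)$, put $\|f\|^2=\mathbb E_c\|f_c\|^2$, with $c$ uniform. Use the same convention for families indexed by tuples or by random views. Define
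$$(Gf)_x:=\mathbb E[\pi_{cx}f_c\mid x],\qquad (Sf)_c:=\sum_af_c(a).$$
We claim that there is $\chi<1$, depending only on $\varepsilon_0$, such that
$$\|Gf\|\le\chi\|Sf\|\qquad\forall f\ge0 .\tag{10}$$

Let $G_0$ be defined like $G$, but conditioned on nonblank views. Jensen's inequality gives $\|G_0f\|^2\le\mathbb E_c\|f_c\|_1^2$ for every real $f$. If all $q_c$ are probability vectors, then
$$\|G_0q\|^2\le\mathbb E_x\|(G_0q)_x\|_\infty\le1-\varepsilon_0/3 .$$
The last inequality holds because the maximizing values form an assignment, and every label of a violated clause disagrees with it in some variable.

Now let $f\ge0$ with $\|Sf\|=1$. Write $f_c=(Sf)_cq_c$, and put $\mu=\mathbb E_c(Sf)_c\in[0,1]$. Splitting $Sf$ into its mean and the remainder gives
$$\|G_0f\|\le\min\big\{1,\ \sqrt{1-\varepsilon_0/3}+\sqrt{1-\mu^2}\big\}.$$
Since $\|Gf\|^2=\frac12\mu^2+\frac12\|G_0f\|^2$, we obtain an upper bound that is continuous in $\mu$ and less than 1 on all of $[0,1]$. This proves (10).

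Both $G$ and $S$ preserve nonnegativity, so (10) can be applied to one tensor factor at a time. Let $(G_jf)_x=\mathbb E[\pi_{vx}f_v\mid x]$ for $j$-views $x$. Then $G_j$ is $G^{\otimes\ell}$ in group $j$ and the identity elsewhere. It follows that
$$\|G_jf\|\le\chi^\ell\|f\|\tag{11}$$
whenever $f\ge0$ and no block $f_v$ is nonzero at two labels that agree outside group $j$. Indeed, summing over the labels in group $j$ preserves the norm of such an $f$.

*Step 3: Proof of (ii).* Let $b\in\mathcal H$ and $\tau\in(0,1)$. Call a label $a$ *heavy* for $v$ if $|b_v(a)|>\tau\|b_v\|$. There are at most $\tau^{-2}$ such labels. Call $v$ *$j$-bad* if two of its heavy labels agree outside group $j$.

Two distinct labels can agree outside group $j$ for at most one $j$. So each $v$ is $j$-bad for at most $\tau^{-4}$ indices $j$. We can therefore fix $j$ such that the $j$-bad blocks contribute at most $\|b\|^2/(p\tau^4)$ to $\|b\|^2$.

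If $v$ is $j$-bad, put $g_v=0$ and $e_v=s\|b_v\|$. Otherwise, let $g_v$ be $|b_v|$ restricted to the heavy labels, and put $e_v=s\tau\|b_v\|$. Then
$$\|g\|\le\|b\|,\qquad \|e\|\le s\big(\tau^2+p^{-1}\tau^{-4}\big)^{1/2}\|b\| .$$
Let $a_v$ maximize $|b_v(a)|$, and let $f_v$ be $|b_v|$ restricted to this one label. Both $f$ and $g$ satisfy (11).

For a $j$-view $x$, the vector $y_x:=|\pi_{vx}b_v|$ does not depend on $v$. We have, componentwise in the first inequality,
$$y_x\le\pi_{vx}g_v+e_v,\qquad\qquad \|f_v\|\le y_x(\pi_{vx}a_v)+e_v .\tag{12}$$
Both inequalities are trivial if $v$ is $j$-bad. Otherwise, each fiber contains at most one heavy label, and its other labels contribute at most $e_v$. If $a_v$ is not heavy, then $\|f_v\|\le e_v$ anyway.

Choose $v$ uniformly, then a $j$-view $x$, and then an independent copy $v'$ of $v$ given $x$. Apply the second inequality in (12) at $v$ and the first at $v'$. Multiplying by $\|f_v\|$ and averaging gives
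$$\|f\|^2\le\langle G_jf,G_jg\rangle+\mathbb E\big[\|f_v\|(e_v+e_{v'})\big]\le\chi^{2\ell}\|f\|\,\|b\|+2\|f\|\,\|e\| .$$
Hence
$$\|f\|\le\Big(\chi^{2\ell}+2s\big(\tau^2+p^{-1}\tau^{-4}\big)^{1/2}\Big)\|b\| .$$
Choose first $\ell$, then $\tau$, and then $p$, so that the factor is at most $\sqrt\delta$. Since $\|f_v\|=\|b_v\|_\infty$, this proves (ii). The parameters depend only on $\delta$, so the construction is polynomial. □

### 4.2 From Subspaces to Orthogonal Matrices

A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. A bar denotes complex conjugation.

**Lemma 4.3** *Let $P$ be a Hermitian projector with $\bar PP=0$, let $0<\theta<\pi/2$, and put*
$$A:=\mathrm{Id}+(e^{i\theta}-1)P+(e^{-i\theta}-1)\bar P .\tag{13}$$
*Then $A$ is real, orthogonal and positive definite. If $\|\bar P\Sigma P\|\le\gamma<1$ for all signature matrices $\Sigma$, then*
$$r(A)\ge\cos\Big(\frac\theta2+\arcsin\Big(\gamma\sin\frac\theta2\Big)\Big).$$

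**Proof.** The first assertion is clear from $A=e^{i\theta P}e^{-i\theta\bar P}$. Put
$$\beta:=\theta+2\arcsin\big(\gamma\sin(\theta/2)\big)<\pi .$$

Consider two Hermitian projectors with $\|P_1P_2\|\le\gamma$. The space is an orthogonal sum of common invariant subspaces of dimension one or two, and on the latter both projectors have rank one [11]. On a one-dimensional summand, $e^{i\theta P_1}e^{i\theta P_2}$ equals $1$ or $e^{i\theta}$, since $\gamma<1$. On a two-dimensional summand where $\|P_1P_2\|=t\le\gamma$, it has determinant $e^{2i\theta}$ and trace
$$2e^{i\theta}\big(1-2t^2\sin^2(\theta/2)\big).$$
Its eigenvalues there have the arguments $\theta\pm2\arcsin(t\sin(\theta/2))$. Thus all eigenvalues of $e^{i\theta P_1}e^{i\theta P_2}$ have arguments in $[0,\beta]$.

Given $I$, let $\Sigma$ have the entry $+1$ exactly on $I$, and put $Q=\Sigma P\Sigma$. The preceding paragraph applies to the unitary matrices
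$$U_1=e^{i\theta\bar P}e^{i\theta Q},\qquad U_2=e^{i\theta P}e^{i\theta\bar Q}.$$
The orthogonal matrix $A^{-1}\Sigma A\Sigma=e^{-i\theta P}U_1e^{-i\theta\bar Q}$ is similar to $U_1U_2^{-1}$. Each of its eigenvalues $z$ therefore satisfies $U_1x=zU_2x$ for some $x\neq0$.

Since $\beta<\pi$, the numbers $x^*U_1x$ and $x^*U_2x$ are nonzero and have arguments in $[0,\beta]$. Hence $|\arg z|\le\beta$, and
$$\sigma(A+\Sigma A\Sigma)=\min_z|1+z|\ge2\cos(\beta/2).$$
The matrix $A+\Sigma A\Sigma$ is block diagonal, and $2A_{II}$ is one of its blocks. The claim follows from (9). □

**Proof of Theorem 4.1.** Take $\mathcal H$ from Lemma 4.2, with $\delta$ to be chosen below. Put $\Omega=\{\pm1,\pm i\}^R$, and define $\mathcal F:\mathbb C^{V\times R}\to\mathbb C^{V\times\Omega}$ by
$$(\mathcal Fb)(v,\omega):=\sum_{a\in R}b_v(a)\,\omega_a .$$
Then $\mathcal F^*\mathcal F=|\Omega|\,\mathrm{Id}$ and $\mathcal F^T\mathcal F=0$. So $P:=|\Omega|^{-1}\mathcal FP_{\mathcal H}\mathcal F^*$ is the orthogonal projector onto $\mathcal F\mathcal H\ne\{0\}$, and $\bar PP=P^TP=0$. The matrix $A$ in (13) is rational, has the required spectrum, and can be computed in polynomial time.

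In case (i), $\mathcal F\mathcal H$ contains a vector $\zeta=u+iv$ with entries in $\{\pm1,\pm i\}$. The real vectors $u,v$ are nonzero and have disjoint supports. From $A\zeta=e^{i\theta}\zeta$ we get $Au=(\cos\theta)u-(\sin\theta)v$. If $I$ is the support of $u$, then $A_{II}u_I=(\cos\theta)u_I$. Since $M=A^T-(\cos\theta)\,\mathrm{Id}$, the minor $\det M_{II}$ vanishes. This gives (S).

Now assume (ii). The matrix $\bar P\Sigma P=P^T\Sigma P$ is complex symmetric. By Takagi's factorization [12], its norm is the maximum of $|\zeta^T\Sigma\zeta|$ over unit vectors $\zeta\in\mathcal F\mathcal H$. Multiplying $\zeta$ by a phase, we obtain
$$\|\bar P\Sigma P\|\le\max\Big\{\sum_j|\operatorname{Re}\zeta_j^2|\ \Big|\ \zeta\in\mathcal F\mathcal H,\ \|\zeta\|=1\Big\}.\tag{14}$$

For $h\in\mathbb C^R$ and uniform $\omega\in\Omega$, put $Z_h=\sum_ah(a)\omega_a$. Consider any sequence with $\|h\|=1$ and $\|h\|_\infty\to0$, where $R$ may vary. Each summand is a centered planar random vector with covariance matrix $\frac12|h(a)|^2\,\mathrm{Id}$. By Lindeberg's theorem, $Z_h$ converges in law to a standard complex Gaussian. Since $\mathbb E|Z_h|^4\le2$, it follows that $\mathbb E|\operatorname{Re}Z_h^2|\to2/\pi$.

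Also, $\mathbb E|\operatorname{Re}Z_h^2|\le\|h\|^2$ for every $h$. Hence for each $\varepsilon'>0$ there is a constant $c_1$, independent of $R$, such that
$$\mathbb E|\operatorname{Re}Z_h^2|\le\Big(\frac2\pi+\varepsilon'\Big)\|h\|^2+c_1\|h\|_\infty^2\qquad\forall h\in\mathbb C^R .$$
Apply this to the blocks of $b\in\mathcal H$ and sum over $v$. By (ii) and (14),
$$\|\bar P\Sigma P\|\le2/\pi+\varepsilon'+c_1\delta .$$
Choose $\varepsilon'$ and then $\delta$ sufficiently small. Lemma 4.3 now gives (R). □

### 4.3 A Positive Result

For obstacle constraints, a radius close to 1 can be certified. The proof uses the familiar device of averaging over signature matrices.

**Proposition 4.4** *Let $A$ be positive definite, and let $D$ be its diagonal part. If $D^{-1}A$ is positive definite, then $\nu(D^{-1}A)\le r(A)$. If $r(A)>1/\sqrt2$, then $D^{-1}A$ is positive definite and*
$$\nu(D^{-1}A)\ge2r(A)^2-1 .$$

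**Proof.** Let $J$ be the complement of $I$. The vector $x=X_I\beta$ is determined by $x_I=\beta$ and $(Ax)_J=0$. Hence
$$r(A)^{-2}=1+\tau^2,\qquad\tau:=\max_I\|A_{JJ}^{-1}A_{JI}\| .$$
This expression is invariant under row scaling, so the first assertion follows from (2).

Now let $\tau<1$. For the signature matrix $\Sigma$ of $I$, write
$$A=(A_{II}\oplus A_{JJ})(\mathrm{Id}+T).$$
The matrix $T$ has zero diagonal blocks, $\|T\|\le\tau$, and $\Sigma A\Sigma=(A_{II}\oplus A_{JJ})(\mathrm{Id}-T)$. If $x=y+Ty$, then $x_\Sigma:=A^{-1}\Sigma A\Sigma x=y-Ty$. Therefore
$$x^Tx_\Sigma=\|y\|^2-\|Ty\|^2\ge\frac{1-\tau^2}{1+\tau^2}\big(\|y\|^2+\|Ty\|^2\big)\ge\big(2r(A)^2-1\big)\|x\|\,\|x_\Sigma\| .$$
The average of $x_\Sigma$ over all $\Sigma$ is $A^{-1}Dx$. By the triangle inequality, $A^{-1}D$ is positive definite with antieigenvalue at least $2r(A)^2-1$. The same then holds for its inverse. □

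## 5 Final Remarks

The conditions (1) can be supplemented by the bounds $\nu(A)$ and $\nu(A)\sigma(E)$. Unless P = NP, no valid polynomial-time test accepts all regular problems up to a fixed margin beyond these bounds, even if it may inspect $A$, $E$ and $C$. Unless NP = co-NP, the same applies to criteria that ask for a certificate of polynomial length, such as a scaling matrix. For orthogonal $A$ and obstacle constraints, this barrier is reached exactly at the constant of [6].

These are worst-case statements about degenerate KKT points or, by Lemma 2.1, about guarantees valid for all $a$ and $b$. At a known strictly complementary point, one determinant decides nonsingularity. They also differ from the hardness of computing a solution of a QVI, for which see [1].

Two questions remain open. First, for obstacle constraints, a polynomial-time lower bound for $r(A)$ can stay bounded away from zero on all matrices with $r(A)\ge r_0$ if $r_0>1/\sqrt2$. It cannot do so for $r_0\le0.313$, unless P = NP. The exact transition is not determined here. Second, Theorem 4.1 uses nonsymmetric matrices, and we do not know the corresponding gap for obstacle constraints with symmetric $A$.
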